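# Coarse versus local solves in stable Schwarz iterations for the hp-discontinuous Galerkin method: a sharp trade-off on rigid coarse meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the two-level hybrid Schwarz method for the $hp$-discontinuous Galerkin method can be improved by rearranging its coarse and subdomain solves. We consider the Poisson problem in two and three dimensions, a fixed coarse degree $q\ge1$, and all stable iterations with coefficients chosen in advance. These include additive, hybrid and multiplicative cycles with polynomial smoothing and Chebyshev acceleration. Let $\Lambda$ be the penalty parameter times the coarse mesh size $H$, so that $\Lambda$ is proportional to $p^2H/h$. We assume that $H$ is small, that the subdomains have diameter $O(H)$, and that the coarse mesh is *rigid*: roughly, its interfaces do not lie in zero sets of polynomials of degree $q$. We prove that halving the error with $m$ coarse solves requires at least of the order of
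$$\sqrt\Lambda\,\min\big\{H^{-1},\,1+(\sqrt\Lambda/m)^{1/q}\big\}$$
rounds of subdomain solves. This order is attained once $m$ exceeds a constant. On the same meshes, the stable decomposition assumed in the classical theory of hybrid methods cannot hold with a constant $O(\Lambda)$. On the unit square or cube, its best constant has the exact order $\Lambda\min\{H^{-2},\Lambda^{1/q}\}$.

## 1 Introduction

Discontinuous Galerkin (DG) discretizations admit particularly simple two-level Schwarz preconditioners. The subdomains need no overlap, and the coarse space may consist of discontinuous polynomials on agglomerates of fine elements. Such methods were analyzed by Feng and Karakashian [12] and, in the $hp$ setting, in [1, 2, 3]. Let $h,p$ and $H,q$ be the mesh sizes and degrees of the fine and coarse levels. Antonietti, Houston and Smears [3] bounded the condition number of the additive method by $O(p^2H/(qh))$.

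Dolejší and Hammerbauer [9] obtained the same order for the hybrid method of Mandel [16], in which the local solves are placed between two coarse solves. Their work raises two questions.

First, the coarse solves are sequential, and they dominate the cost in the experiments of [9] with many subdomains. Can another arrangement of the same solves use fewer of them?

Second, the classical theory [18, Section 2.5.2] assumes a stable local decomposition on the orthogonal complement of the coarse space. This hypothesis could not be verified in [9, Remark 4.9] and had to be circumvented. Is it true?

We answer both questions for the Poisson problem and fixed $q$. The lower bounds need small $H$, subdomains of diameter $O(H)$ and a rigid coarse mesh (Assumption 3.2). They also hold for ordinary square subdomains with $q=1$. With $\Lambda=C_Wp^2H/h$, where $C_W$ is the penalty constant, the results are as follows.

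- A stable iteration (Definition 3.3) that halves the error with $m$ coarse solves and $n$ rounds of local solves has $n\gtrsim\sqrt\Lambda$. Moreover, either $n\gtrsim\sqrt\Lambda/H$, which is the cost of the one-level method, or
$$m\,n^q\gtrsim\Lambda^{(q+1)/2}.$$
These bounds are attained up to constants (Theorem 4.8). The Chebyshev-accelerated method of [9] lies at the end point $m\approx n\approx\sqrt\Lambda$ of this curve.
- If the middle step of the hybrid method is replaced by the best symmetric 1-stable smoother with $\nu\le H^{-q-1}$ rounds, the condition number has the exact order $1+\Lambda\nu^{-2q/(q+1)}$ (Theorem 4.7).
- The hypothesis of [18] fails with a constant $O(\Lambda)$ (Theorem 4.9).

For an explicit family of meshes with $H/h\gtrsim q$, we also prove that the bound $p^2H/(qh)$ is attained uniformly in all four parameters (Proposition 5.1). The conjugate gradient (CG) method chooses its coefficients from the data. Our results restrict the condition numbers that enter its usual error estimate, but not its actual iteration counts.

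The mechanism behind the trade-off is that jumps of coarse functions inherit the fine penalty. This effect is known qualitatively. Its influence on Schwarz and multigrid bounds was studied in [13, 4]. Edwards and Bridson [10] gave an upper bound for the resulting Galerkin error of piecewise polynomial coarse spaces. Upper bounds for rediscretized coarse problems on agglomerates were obtained recently in [5]. Lower bounds such as Brenner's [8] concern a single preconditioner. We know of no earlier lower bound that relates the numbers of coarse and local solves for these methods.

Several of our tools are borrowed. The upper bound follows the usual two-level argument [11, 16] and uses polynomial smoothing as in [15, 19]. The lower bound adapts the polynomial method of quantum query complexity [6, 17], in which boundedness of a polynomial on all inputs limits how fast it can vary.

Sections 2 and 3 describe the discretization and the class of iterations. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

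## 2 Problem definition

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope. We consider
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
The $L^2(G)$ norm and the $H^k(G)$ seminorm are denoted by $\|\cdot\|_G$ and $|\cdot|_{k,G}$, and $G=\Omega$ is omitted. The polynomials of total degree at most $k$ form the space $\mathbb P_k$.

### 2.1 Discontinuous Galerkin discretization

Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform simplicial mesh of size $h$. Let $S_h$ be the space of discontinuous piecewise polynomials of degree $p$ on it. On a face $\gamma$, we write $[\![v]\!]$ for the jump times the normal and $\langle v\rangle$ for the mean value. On boundary faces these are $v\mathbf n$ and $v$.

The symmetric interior penalty form is
$$\mathcal A_h(u,v)=(\nabla_hu,\nabla_hv)-\sum_\gamma\Big((\langle\nabla u\rangle,[\![v]\!])_\gamma+(\langle\nabla v\rangle,[\![u]\!])_\gamma-\sigma([\![u]\!],[\![v]\!])_\gamma\Big),$$
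with $\sigma=C_Wp^2/h$. By the inverse trace inequality, we may and do take $C_W\ge1$ so large that
$$\|v\|_{\partial K}^2\le\tfrac\sigma4\|v\|_K^2,\qquad v\in\mathbb P_p,\ K\in\mathcal T_h. \tag{1}$$
Put
$$J(v)^2=\sum_\gamma\|[\![v]\!]\|_\gamma^2,\qquad |||v|||^2=\|\nabla_hv\|^2+\sigma J(v)^2 .$$
By (1) and Young's inequality,
$$\tfrac12|||v|||^2\le\|v\|_A^2:=\mathcal A_h(v,v)\le\tfrac32|||v|||^2,\qquad v\in S_h. \tag{2}$$
Adjoints, norms and inequalities of operators on $S_h$ always refer to the inner product $\mathcal A_h$.

## 3 Domain decomposition method

Let $\mathcal T_H=\{\mathcal K\}$ be a partition of $\Omega$ into unions of fine elements. The nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$ are unions of coarse elements. For $1\le q\le p$, we set
$$S_{h,0}=\{w:\ w|_{\mathcal K}\in\mathbb P_q\ \ \forall\mathcal K\in\mathcal T_H\},\qquad \Lambda=\sigma H=C_Wp^2H/h\ge1 .$$
The following assumption is in force throughout.

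**Assumption 3.1.** Every coarse element has diameter at most $H\le1$ and is star-shaped with respect to a ball of radius $c_SH$.

For the lower bounds we fix a further constant $C_R$. Two coarse elements $\mathcal K,\mathcal K'$ are called *interlocked* if
$$\|\varphi\|^2_{\mathcal K\cup\mathcal K'}\le C_RH\,\|\varphi\|^2_{\partial\mathcal K\cap\partial\mathcal K'}\qquad\forall\varphi\in\mathbb P_q. \tag{3}$$
Such an inequality holds, with some constant, whenever the interface contains faces from $q+1$ distinct hyperplanes.

**Assumption 3.2.**

1. The coarse mesh is *rigid*: any two coarse elements at distance at most $H$ are joined by a chain of at most $C_R$ elements in which consecutive ones are interlocked.
2. Every subdomain has diameter at most $C_RH$.
3. $H\le H_0$, where $H_0>0$ is sufficiently small in terms of $\Omega$, $q$, $c_S$ and $C_R$.

The constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ may depend on $\Omega$, $q$, $c_S$, $C_R$ and the regularity of $\mathcal T_h$. They do not depend on $h$, $H$, $p$, $C_W$ or the iteration.

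### 3.1 Local problems

Let $P_0$ be the orthogonal projection onto $S_{h,0}$. For $i\ge1$, let $P_i$ be the orthogonal projection onto the functions in $S_h$ that vanish outside $\Omega_i$. With $\hat P=\sum_{i=1}^NP_i$, the operators studied in [9] are
$$P_{\rm add}=P_0+\hat P,\qquad P_{\rm hyb}=I-(I-P_0)(I-\hat P)(I-P_0).$$

Let $v_i$ denote $v|_{\Omega_i}$ extended by zero. We define
$$\mathcal D(u,v)=\sum_{i=1}^N\mathcal A_h(u_i,v_i),\qquad (u,v)_\Gamma=\sum_{i=1}^N\int_{\partial\Omega_i}u|_{\Omega_i}\,v|_{\Omega_i}\,{\rm d}S ,$$
with associated norm $\|\cdot\|_D$ and seminorm $\|\cdot\|_\Gamma$. The definition of $P_i$ gives $\mathcal D(\hat Pu,v)=\mathcal A_h(u,v)$. Hence $\hat P$ is invertible, and
$$\mathcal A_h(\hat P^{-1}v,v)=\|v\|_D^2,\qquad \mathcal A_h(\hat Pu,u)=\sup_{v\ne0}\frac{\mathcal A_h(u,v)^2}{\|v\|_D^2}. \tag{4}$$

### 3.2 Iterative methods

Let $\mathcal C$ be the set of self-adjoint operators $T$ on $S_h$ with $0\le T\le I$. We call $T\in\mathcal C$ a *coarse step* if $T\le P_0$, and a *local step* if $T\le\hat P$.

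Examples of local steps are $\hat P/2$ (see Lemma 4.1) and any sum of projections $P_i$ over mutually nonadjacent subdomains. Inexact solves are included if their symmetric matrices dominate the exact ones.

**Definition 3.3.** A *scheme of type $(m,n)$* has an error propagation operator
$$E=r(T_1,\dots,T_l).$$
Here each $T_j$ is designated as a coarse or a local step, and $r$ is a real polynomial in noncommuting variables with constant term $1$. Each monomial of $r$ contains at most $m$ coarse and at most $n$ local factors. The scheme is *$M$-stable* if
$$\|r(T_1',\dots,T_l')\|_A\le M\qquad\text{for all }T_1',\dots,T_l'\in\mathcal C .$$
We say *stable* when $M$ is bounded independently of the parameters.

An algorithm that performs $m$ coarse solves and $n$ parallel rounds of local solves, and combines the corrections with coefficients chosen in advance, is of type $(m,n)$. Stability means that the error stays bounded when the solvers are replaced by arbitrary members of $\mathcal C$. Convergence is not required for these replacements.

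The usual constructions preserve 1-stability:

- The relaxation $I-\omega T$ is 1-stable for $0\le\omega\le2$.
- Products and convex combinations of 1-stable schemes are 1-stable.
- Suppose that $r$ is 1-stable and self-adjoint for all arguments. If $s$ is a polynomial with $s(1)=1$ and $|s|\le1$ on $[-1,1]$, then $s(r)$ is 1-stable. The interval $[0,1]$ suffices if $r$ is always nonnegative.

In particular, this covers multiplicative sweeps, polynomial smoothing, and the Chebyshev iterations for $P_{\rm add}$ and $P_{\rm hyb}$ with upper spectral bounds $3$ and $2$.

For a self-adjoint smoother $S$ we write
$$P_{\rm hyb}(S)=I-(I-P_0)S(I-P_0)=P_0+(I-P_0)(I-S)(I-P_0). \tag{5}$$
The choice $S=I-\hat P$ gives $P_{\rm hyb}$.

## 4 Numerical analysis

### 4.1 Auxiliary results

Let $|v|_*$ be defined like $|||v|||$, but with jumps only on faces interior to coarse elements. Inequality (6) below is a form of the trace inequality in [12]; see also [9, Lemma 4.2].

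**Lemma 4.1.** For $v\in S_h$,
$$\sum_{\mathcal K}\|v\|^2_{\partial\mathcal K}\lesssim H^{-1}\|v\|^2+H|v|_*^2, \tag{6}$$
$$\tfrac\sigma2\|v\|_\Gamma^2\le\|v\|_D^2\lesssim\Lambda\big(|v|_*^2+H^{-2}\|v\|^2\big). \tag{7}$$
Inequality (6) also holds on each $\mathcal K$ separately for $v\in H^1(\mathcal K)$. Moreover, $\hat P\le2I$.

*Proof.* Let $x_0$ be the center of the ball in $\mathcal K$. Then $(x-x_0)\cdot\mathbf n\ge c_SH$ on $\partial\mathcal K$. The divergence theorem for $v^2(x-x_0)$ on the fine elements gives
$$c_SH\|v\|^2_{\partial\mathcal K}\le d\|v\|_{\mathcal K}^2+2H\|v\|_{\mathcal K}\|\nabla_hv\|_{\mathcal K}+2H\sum_{\gamma\text{ inside }\mathcal K}\|\langle v\rangle\|_\gamma\|[\![v]\!]\|_\gamma .$$
The last sum vanishes for $v\in H^1(\mathcal K)$. For $v\in S_h$, (1) gives $\sum_\gamma\|\langle v\rangle\|_\gamma^2\le\sigma\|v\|_{\mathcal K}^2$. Young's inequality now proves (6). Applying (2) to each $v_i$ and using (6) proves (7).

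Finally, consider $2\|v\|_D^2-\|v\|_A^2$. By the parallelogram law, it is given by the formula for $\mathcal A_h(v,v)$ with one change: on each face between two subdomains, the traces of $v$ and $\nabla v$ from one side change sign. The proof of (2) is unaffected by these signs. Hence $\|v\|_A^2\le2\|v\|_D^2$, and (4) gives $\hat P\le2I$. ∎

We use two standard approximation results. First, for $u\in S_h$ there is $\tilde u\in H_0^1(\Omega)$ with
$$h^{-1}\|u-\tilde u\|+|\tilde u|_1\lesssim\|u\|_A. \tag{8}$$
Indeed, let $\bar u$ be the elementwise mean of $u$. The Poincaré and trace inequalities give $h^{-1}\|u-\bar u\|+h^{-1/2}J(\bar u)\lesssim\|u\|_A$. Nodal averaging [14] gives a continuous piecewise linear $\tilde u\in H^1_0(\Omega)$ with $h^{-1}\|\bar u-\tilde u\|+|\tilde u|_1\lesssim h^{-1/2}J(\bar u)$.

In particular, $\|u\|\lesssim\|u\|_A$, so (7) implies
$$\|u\|_D^2\lesssim\Lambda H^{-2}\|u\|_A^2. \tag{9}$$

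Second, for $z\in H^{q+1}(\Omega)$, let $I_Hz\in S_{h,0}$ consist of the averaged Taylor polynomials of $z$ on the coarse elements. The Bramble–Hilbert lemma and (6) give, for $k=0,1,2$,
$$|z-I_Hz|_{k,\mathcal K}\lesssim H^{q+1-k}|z|_{q+1,\mathcal K},\qquad |||z-I_Hz|||\lesssim\sqrt\Lambda\,H^q|z|_{q+1}. \tag{10}$$

The next lemma reduces the jumps of a coarse approximation by smoothing on a scale larger than $H$.

**Lemma 4.2.** For $u\in S_h$ and $\rho\ge1$, there is $w\in S_{h,0}$ with
$$\|u-w\|_A^2\lesssim(1+\Lambda\rho^{-2q})\|u\|_A^2,\qquad\|u-w\|_D^2\lesssim\Lambda\rho^2\|u\|_A^2 .$$

*Proof.* Let $\|u\|_A=1$, $L=\rho H$ and $\delta(x)={\rm dist}(x,\partial\Omega)$. Put $\eta=\min\{1,(\delta/L-2)_+\}$. Hardy's inequality on convex domains, $\|\tilde u/\delta\|\le2|\tilde u|_1$, gives
$$\|(1-\eta)\tilde u\|\lesssim L,\qquad |\eta\tilde u|_1\lesssim1.$$
Let $z\in C_0^\infty(\Omega)$ be the mollification of $\eta\tilde u$ with radius $L$. Then
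$$\|u-z\|\lesssim L,\qquad|z|_1\lesssim1,\qquad|z|_{q+1}\lesssim L^{-q}.$$
For $w=I_Hz$, (10) yields
$$\|u-w\|\lesssim L,\qquad|u-w|_*\lesssim1,\qquad|||u-w|||^2\lesssim1+\Lambda\rho^{-2q}.$$
Now apply (2) and (7). ∎

As a smoother we use the Fejér polynomial $s_\nu$ of degree $\nu\ge1$, defined by
$$s_\nu(2\sin^2t)=\Big(\frac{\sin(\nu+1)t}{(\nu+1)\sin t}\Big)^2 .$$
It satisfies $s_\nu(0)=1$ and $0\le s_\nu\le1$ on $[0,2]$.

**Lemma 4.3.** For $0\le\lambda\le2$, we have $1-s_\nu(\lambda)\gtrsim\min\{1,\nu^2\lambda\}$.

*Proof.* Put $k=\nu+1$ and $\lambda=2\sin^2t$ with $0\le t\le\pi/2$. If $t\ge\pi/k$, then $k\sin t\ge2$, so $s_\nu(\lambda)\le1/4$. If $t\le\pi/k$, use Fejér's identity
$$1-s_\nu(\lambda)=\frac4{k^2}\sum_{j=1}^{k-1}(k-j)\sin^2jt .$$
For $j\le k/2$ we have $\sin jt\ge2jt/\pi$. These terms contribute $\gtrsim k^2t^2\gtrsim\nu^2\lambda$. ∎

We turn to the lower bounds. On a rigid mesh, a coarse function with small jumps is close to a single polynomial. Fix a point of $\Omega$ farthest from $\partial\Omega$, and let $B_L$ be the open ball of radius $L$ around it.

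**Lemma 4.4.** Let the coarse mesh be rigid, let $L=\rho H$ with $\rho\ge2$, and let $B_{4L}\subset\Omega$. For each $w\in S_{h,0}$ there is $\varphi\in\mathbb P_q$ such that
$$\sum_{\mathcal K\cap B_L\ne\emptyset}\|w-\varphi\|^2_{\partial\mathcal K}\lesssim\rho^{2q+2}J(w)^2 .$$

*Proof.* Let $w_{\mathcal K}$ be the polynomial that equals $w$ on $\mathcal K$. Let $J_{\mathcal K}^2$ be the part of $J(w)^2$ coming from faces within distance $C_RH$ of $\mathcal K$. The coarse elements contain disjoint balls of radius $c_SH$, so $\sum_{\mathcal K}J_{\mathcal K}^2\lesssim J(w)^2$.

Suppose that ${\rm dist}(\mathcal K,\mathcal K')\le H$. We apply (3) to consecutive differences along a chain from $\mathcal K$ to $\mathcal K'$. Equivalence of norms on $\mathbb P_q$ gives
$$|\nabla^k(w_{\mathcal K'}-w_{\mathcal K})|\lesssim H^{-k+(1-d)/2}J_{\mathcal K}\quad\text{on }\mathcal K,\qquad0\le k\le q+1. \tag{11}$$

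Let $\chi_{\mathcal K}$ be the indicator function of $\mathcal K$, mollified with radius $H$. These functions sum to one on $B_{2L}$ and satisfy $|\nabla^k\chi_{\mathcal K}|\lesssim H^{-k}$. Put $W=\sum_{\mathcal K}\chi_{\mathcal K}w_{\mathcal K}$. On $\mathcal K\cap B_{2L}$,
$$W-w_{\mathcal K}=\sum_{{\rm dist}(\mathcal K',\mathcal K)\le H}\chi_{\mathcal K'}(w_{\mathcal K'}-w_{\mathcal K}),$$
so $W-w_{\mathcal K}$ also satisfies the bounds (11) there.

The elements meeting $B_L$ lie in $B_{2L}$. Using $\nabla^{q+1}w_{\mathcal K}=0$ and (6), we obtain
$$|W|^2_{q+1,B_{2L}}\lesssim H^{-2q-1}J(w)^2,\qquad\sum_{\mathcal K\cap B_L\ne\emptyset}\|W-w\|^2_{\partial\mathcal K}\lesssim J(w)^2 .$$
The Bramble–Hilbert lemma provides $\varphi\in\mathbb P_q$ with
$$\|W-\varphi\|_{B_{2L}}+L|W-\varphi|_{1,B_{2L}}\lesssim L^{q+1}|W|_{q+1,B_{2L}}.$$
By (6) again,
$$\sum_{\mathcal K\cap B_L\ne\emptyset}\|W-\varphi\|_{\partial\mathcal K}^2\lesssim H^{-1}L^{2q+2}|W|^2_{q+1,B_{2L}}\lesssim\rho^{2q+2}J(w)^2 .$$
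The triangle inequality completes the proof. ∎

Next we construct errors on which both kinds of solves have little effect.

**Lemma 4.5.** Under Assumption 3.2, there is $C_1\lesssim1$ with the following properties.

(i) For each $\rho\in[1,H^{-1}]$ there is $u\in S_h$ with $\|u\|_A=1$ and
$$\mathcal A_h(\hat Pu,u)\le\frac{C_1}{\Lambda\rho^2},\qquad\|P_0u\|_A^2\le\frac{C_1\rho^{2q}}{\Lambda}.$$

(ii) There is $u\in S_h$ with $\|u\|_A=1$, $P_0u=0$ and $\mathcal A_h(\hat Pu,u)\le12C_1/\Lambda$.

*Proof.* (i) It suffices to treat $\rho_0\le\rho\le c/H$. Here $\rho_0$ is a large constant, and $c$ is so small that $B_{4L}\subset\Omega$ for $L=\rho H$. This range is nonempty because $H\le H_0$, and every $\rho\in[1,H^{-1}]$ is within a bounded factor of a point in it.

Choose $\dim\mathbb P_q+1$ disjoint balls of radius $3R$ in $B_L$, with $R\approx L$. For each ball, take a cutoff function with gradient $\lesssim1/L$ that equals $1$ within distance $R$ of the center and $0$ beyond distance $2R$. Let $b$ be its continuous piecewise linear interpolant on $\mathcal T_h$. For large $\rho_0$, the function $b$ is supported in its ball and equals $1$ within distance $R/2$ of the center. It satisfies $|b|_1^2\lesssim L^{d-2}$.

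The ball of radius $R/2$ contains $\gtrsim\rho^d$ whole subdomains, since their diameters are at most $C_RH$. Each subdomain contains a ball of radius $c_SH$, so its perimeter is $\gtrsim H^{d-1}$. Hence $\|b\|_\Gamma^2\gtrsim L^d/H$.

By counting dimensions, some linear combination $g$ of these bumps satisfies $\|g\|_\Gamma=1$ and $(g,\varphi)_\Gamma=0$ for all $\varphi\in\mathbb P_q$. The disjointness of the supports and Lemma 4.4 give
$$\|g\|_A^2=|g|_1^2\lesssim\frac1{H\rho^2},\qquad|(g,w)_\Gamma|\lesssim\rho^{q+1}J(w)\quad\forall w\in S_{h,0}. \tag{12}$$

Define $u\in S_h$ by $\mathcal A_h(u,v)=(g,v)_\Gamma$ for all $v\in S_h$. Taking $v=g$ shows that $\|u\|_A^2\gtrsim H\rho^2$. By (4) and (7), $\mathcal A_h(\hat Pu,u)\le2/\sigma$. By (12) and (2),
$$\|P_0u\|_A^2=\sup_{0\ne w\in S_{h,0}}\frac{(g,w)_\Gamma^2}{\|w\|_A^2}\lesssim\frac{\rho^{2q+2}}\sigma .$$
Normalizing $u$ proves (i).

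(ii) Suppose first that $\Lambda\ge2C_1$. Take $u$ from (i) with $\rho=1$, and let $v=u-P_0u$. Then $\|v\|_A^2\ge1/2$. Since $\hat P\le2I$,
$$\mathcal A_h(\hat Pv,v)\le2\mathcal A_h(\hat Pu,u)+4\|P_0u\|_A^2\le6C_1/\Lambda,$$
and we normalize $v$.

If $\Lambda<2C_1$, any unit vector orthogonal to $S_{h,0}$ will do. Such a vector exists: two single simplices cannot be interlocked, so $S_{h,0}\ne S_h$. ∎

The last lemma shows that a stable scheme cannot reduce such errors quickly. We use Bernstein's inequality [7, Chapter 11]: if an entire function $F$ of exponential type at most $\tau$ satisfies $|F|\le M$ on $\mathbb R$, then $|F'|\le M\tau$ on $\mathbb R$.

**Lemma 4.6.** Let $E$ be the error operator of an $M$-stable scheme of type $(m,n)$. For $\|u\|_A=1$, put
$$\tau=\pi\Big(m\,\|P_0u\|_A+n\,\mathcal A_h(\hat Pu,u)^{1/2}\Big).$$
Then $\mathcal A_h(Eu,u)\ge1-M\tau$. If $M=1$, then also $\mathcal A_h(Eu,u)\ge1-\tau^2/2$.

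*Proof.* We deform each step $T$, within $\mathcal C$, into an operator that annihilates $u$. The Halmos dilation
$$\Pi=\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&I-T\end{pmatrix}$$
is an orthogonal projection on $S_h\oplus S_h$ with nontrivial range and kernel. Write
$$(u,0)=\sin\theta\;e_1+\cos\theta\;e_2,\qquad0\le\theta\le\pi/2,$$
with unit vectors $e_1\in{\rm Range}\,\Pi$ and $e_2\in\ker\Pi$. Then $\sin^2\theta=\mathcal A_h(Tu,u)$, so $2\theta\le\pi\mathcal A_h(Tu,u)^{1/2}$.

For $t\in\mathbb R$, put
$$e(t)=\cos(t\theta)\,e_1-\sin(t\theta)\,e_2,\qquad\Pi(t)=\Pi-e_1e_1^*+e(t)e(t)^* .$$
Each $\Pi(t)$ is an orthogonal projection, and $\Pi(1)(u,0)=0$. Its upper left block $T(t)$ therefore satisfies
$$T(t)\in\mathcal C,\qquad T(0)=T,\qquad T(1)u=0 .$$
Moreover, $T(t)$ is a linear combination of $1$, $\cos2\theta t$ and $\sin2\theta t$.

Do this for all the steps, and set
$$F(t)=\mathcal A_h\big(r(T_1(t),\dots,T_l(t))u,u\big).$$
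Each coarse factor has frequencies at most $\pi\|P_0u\|_A$. Each local factor has frequencies at most $\pi\mathcal A_h(\hat Pu,u)^{1/2}$. Thus $F$ is a trigonometric sum with frequencies at most $\tau$.

Stability gives $|F|\le M$ on $\mathbb R$. At $t=1$, every nonconstant monomial annihilates $u$, so $F(1)=1$. Bernstein's inequality yields $F(0)\ge1-M\tau$.

If $M=1$, then $F$ has a maximum at $t=1$, so $F'(1)=0$. Applying Bernstein's inequality twice gives $|F''|\le\tau^2$, and hence $F(0)\ge1-\tau^2/2$. ∎

### 4.2 Main theoretical results

We begin with the spectral bounds. As usual, $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Theorem 4.7.**

(i) For every $\nu\ge1$, the spectrum of $P_{\rm hyb}(s_\nu(\hat P))$ lies in $[\kappa_\nu^{-1},1]$, where
$$\kappa_\nu=C_2\big(1+\Lambda\nu^{-2q/(q+1)}\big),\qquad1\le C_2\lesssim1 .$$

(ii) Let Assumption 3.2 hold. Let $E$ be self-adjoint and come from a 1-stable scheme of type $(m,n)$ with $1\le m\le n\le mH^{-q-1}$. Then
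$$\lambda_{\min}(I-E)\lesssim\Lambda^{-1}(mn^q)^{2/(q+1)} .$$
In particular, every self-adjoint 1-stable smoother $S$ of type $(0,\nu)$ with $1\le\nu\le H^{-q-1}$ satisfies
$$\kappa(P_{\rm hyb}(S))\gtrsim1+\Lambda\nu^{-2q/(q+1)} .$$

*Proof.* (i) Let $B=I-s_\nu(\hat P)$. By Lemmas 4.1 and 4.3, we have $0<B\le I$ and $B^{-1}\lesssim I+\nu^{-2}\hat P^{-1}$. In view of (5), it remains to bound $\mathcal A_h(Bu,u)$ from below when $P_0u=0$ and $\|u\|_A=1$.

Take $w$ from Lemma 4.2 with $\rho=\nu^{1/(q+1)}$, and let $v=u-w$. By (4),
$$\mathcal A_h(B^{-1}v,v)\lesssim\|v\|_A^2+\nu^{-2}\|v\|_D^2\lesssim1+\Lambda\nu^{-2q/(q+1)} .$$
The claim follows from
$$1=\mathcal A_h(u,v)^2\le\mathcal A_h(Bu,u)\,\mathcal A_h(B^{-1}v,v).$$

(ii) Take $u$ from Lemma 4.5(i) with $\rho=(n/m)^{1/(q+1)}$. In Lemma 4.6,
$$\tau\lesssim\Lambda^{-1/2}(m\rho^q+n/\rho)=2\Lambda^{-1/2}(mn^q)^{1/(q+1)},$$
and $\lambda_{\min}(I-E)\le\tau^2/2$.

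For the last assertion, $I-P_{\rm hyb}(S)$ is 1-stable and of type $(2,2\nu)$. Also, $\lambda_{\max}(P_{\rm hyb}(S))\ge1$, because this operator is the identity on $S_{h,0}$. ∎

We now state the main result. For $m\ge0$, define
$$n_*(m)=\sqrt\Lambda\,\min\big\{H^{-1},\,1+(\sqrt\Lambda/m)^{1/q}\big\},$$
with $n_*(0)=\sqrt\Lambda/H$.

**Theorem 4.8.**

(i) Under Assumption 3.2, every $M$-stable scheme of type $(m,n)$ with $\|E\|_A\le1/2$ satisfies
$$Mn\gtrsim n_*(Mm).$$

(ii) There is $m_0\lesssim1$ such that the following holds for $m=0$ and for every $m\ge m_0$. Some 1-stable scheme with $\|E\|_A\le1/2$ performs at most $m$ coarse solves and $\lesssim n_*(m)$ rounds of local solves. Assumption 3.2 is not needed here.

*Proof.* (i) Lemmas 4.5(i) and 4.6 give
$$Mm\rho^q+Mn/\rho\ge2c_0\sqrt\Lambda\qquad\forall\rho\in[1,H^{-1}], \tag{13}$$
where $c_0=(4\pi\sqrt{C_1})^{-1}$.

If $Mm\le c_0\sqrt\Lambda$, choose
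$$\rho=\min\big\{H^{-1},\,(c_0\sqrt\Lambda/(Mm))^{1/q}\big\},$$
with $\rho=H^{-1}$ for $m=0$. The first term in (13) is then at most $c_0\sqrt\Lambda$. Therefore $Mn\ge c_0\sqrt\Lambda\,\rho\gtrsim n_*(Mm)$.

If $Mm>c_0\sqrt\Lambda$, then $n_*(Mm)\lesssim\sqrt\Lambda$. Lemmas 4.5(ii) and 4.6 give $Mn\gtrsim\sqrt\Lambda$.

(ii) Recall that the Chebyshev residual polynomial of degree $k$ for $[\kappa^{-1},1]$ equals $1$ at $0$ and is bounded by $1$ on $[0,1]$. On $[\kappa^{-1},1]$ it is bounded by $2e^{-2k/\sqrt\kappa}$, which is less than $1/2$ for $k=\lceil\sqrt\kappa\,\rceil$.

First apply this polynomial to $\hat P/2$. By (4) and (9), we obtain a 1-stable scheme with no coarse solves and $\lesssim\sqrt\Lambda/H$ local rounds.

Next let $m\ge m_0:=2(1+\sqrt{2C_2})$, and set
$$\mu=\min\{m/m_0,\sqrt\Lambda\}\ge1,\qquad\nu=\big\lceil(\sqrt\Lambda/\mu)^{(q+1)/q}\big\rceil .$$
Then $\kappa_\nu\le2C_2\mu^2$. Apply the Chebyshev iteration to $P_{\rm hyb}(s_\nu(\hat P))$ with $k=\lceil\sqrt{\kappa_\nu}\,\rceil$ steps. It is 1-stable, because
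$$0\le(I-X)s_\nu(2Y)(I-X)\le I\qquad\forall X,Y\in\mathcal C .$$
It uses $2k\le m_0\mu\le m$ coarse solves. The number of local rounds is
$$k\nu\lesssim\sqrt\Lambda\,(\sqrt\Lambda/\mu)^{1/q}\lesssim\sqrt\Lambda\,\big(1+(\sqrt\Lambda/m)^{1/q}\big).$$
The better of the two schemes proves (ii). ∎

Finally, we consider the hypothesis discussed in [9, Remark 4.9]. It asks that every $u\in{\rm Range}(I-P_0)$ be a sum of local functions with total energy at most $C_*^2\|u\|_A^2$. The local decomposition is unique, so the best constant is
$$C_*^2=\sup\big\{\|u\|_D^2:\ P_0u=0,\ \|u\|_A=1\big\}.$$

**Theorem 4.9.** Under Assumption 3.2,
$$C_*^2\gtrsim\Lambda\min\{H^{-2},\Lambda^{1/q}\}.$$
If $\Omega=(0,1)^d$, the reverse inequality holds as well.

*Proof.* If $\Lambda<2C_1$, the lower bound follows from $\|u\|_A^2\le2\|u\|_D^2$. Otherwise, take $u$ from Lemma 4.5(i) with
$$\rho=\min\{H^{-1},(\Lambda/(2C_1))^{1/(2q)}\}.$$
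Then $v=u-P_0u$ satisfies $\|v\|_A^2\ge1/2$. By (4),
$$\|v\|_A^4=\mathcal A_h(u,v)^2\le\frac{C_1}{\Lambda\rho^2}\|v\|_D^2 .$$
Hence $C_*^2\ge\Lambda\rho^2/(2C_1)$.

For the upper bound, let $P_0u=0$, $\|u\|_A=1$ and $L=H\Lambda^{1/(2q)}$. By (7) and (9), it suffices to show that $\|u\|\lesssim L$.

Let $Q$ be the $L^2$ projection onto the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $L^{-2}$. By (8),
$$\|u-Qu\|\le\|u-\tilde u\|+L|\tilde u|_1\lesssim L .$$
Let $z$ be the function in the same span with $-\Delta z=Qu$. The eigenfunctions are products of sines and $q\ge1$, so $|z|_{q+1}\lesssim L^{1-q}\|Qu\|$.

Put $e=z-I_Hz$. The trace inequality on fine elements, the bound $\sigma^{-1}\le h$ and (10) give
$$\sigma^{-1}\sum_\gamma\|\langle\nabla e\rangle\|_\gamma^2\lesssim\sum_{\mathcal K}\big(|e|_{1,\mathcal K}^2+h^2|e|_{2,\mathcal K}^2\big)\lesssim H^{2q}|z|_{q+1}^2 .$$
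We combine this with the consistency of $\mathcal A_h$, the orthogonality of $u$ to $I_Hz$, and (1), (2), (10):
$$\|Qu\|^2=\mathcal A_h(z,u)=\mathcal A_h(e,u)\lesssim\sqrt\Lambda\,H^q|z|_{q+1}\lesssim L\|Qu\| .$$
Thus $\|u\|\lesssim L$. ∎

**Remark 4.10.** Under Assumption 3.2, $C_*^2/\Lambda\to\infty$ as $H\to0$ and $\Lambda\to\infty$. Hence the bound $\kappa(P_{\rm hyb})\lesssim\Lambda$ cannot be derived by verifying the original hypothesis of [18]. The change of hypothesis in [9] was necessary.

### 4.3 Computational costs

Following [9, Section 4.3], we measure the work per core. We keep the decomposition fixed and leave out the initial factorizations. Let one round of local solves cost $1$, and let one coarse solve cost $\beta\ge1$. The total cost is $n+\beta m$. Running the two kinds of solves concurrently saves at most a factor of two.

**Corollary 4.11.** Under Assumption 3.2, the least cost of halving the error by a 1-stable scheme is
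$$\approx\min\big\{\sqrt\Lambda/H,\ \ \beta+\beta^{1/(q+1)}\sqrt\Lambda\big\}.$$

*Proof.* By Theorem 4.8(i), either $n\gtrsim\sqrt\Lambda/H$, or $m\ge1$ and $mn^q\gtrsim\Lambda^{(q+1)/2}$. In the second case the cost is at least $\beta$, and
$$(n+\beta m)^{q+1}\ge\beta mn^q\gtrsim\beta\Lambda^{(q+1)/2}.$$

For the upper bound, the one-level Chebyshev iteration costs $\lesssim\sqrt\Lambda/H$. The Chebyshev iteration for $P_{\rm hyb}(s_\nu(\hat P))$ with $\nu=\lceil\beta\rceil$ costs
$$\lesssim\beta\sqrt{\kappa_\nu}\lesssim\beta+\beta^{1/(q+1)}\sqrt\Lambda. \qquad ∎$$

On these meshes, the Chebyshev iterations for $P_{\rm add}$ and $P_{\rm hyb}$ cost $\approx\beta\sqrt\Lambda$. Suppose that $\beta\le\min\{H^{-q-1},\Lambda^{(q+1)/(2q)}\}$. Then a 1-stable rearrangement can lower this cost by a factor of order $\beta^{q/(q+1)}$, and by no more.

## 5 Examples

### 5.1 Cubes with dented faces

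We construct rigid meshes for every $q\ge1$ and $d=2,3$. Divide $\Omega=(0,1)^d$ into cubes of side $H_c$, and take the Kuhn triangulation with step $\ell=H_c/(8q)$.

On each face shared by two cubes, choose an axis-parallel grid line through the center of the face. Number its vertices $0,\dots,8q$. Move the vertices $2,4,\dots,2q$ by $\varepsilon\ell$ in the same normal direction, where $\varepsilon>0$ is a small absolute constant. The resulting piecewise affine map $\Phi$ fixes $\partial\Omega$ and satisfies $|\nabla\Phi-I|\le C\varepsilon$ with an absolute constant $C$.

The images of the cubes are both the coarse elements and the subdomains. The fine mesh is the image of the Kuhn triangulation with step $\ell/j$, for any $j\in\mathbb N$.

For small $\varepsilon$, the ball of radius $H_c/4$ at the center of a cube lies on the inner side of every facet of the deformed cube. Thus Assumption 3.1 and the regularity of $\mathcal T_h$ hold uniformly in $q$, with $H$ comparable to $H_c$.

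Each interface contains a flat part and $q$ tilted facets lying in distinct parallel hyperplanes. No nonzero polynomial of degree at most $q$ vanishes on all of these. There are finitely many interface shapes, so scaling gives (3) with a constant depending only on $q$. Nearby cubes are joined by short chains of face neighbors. Hence Assumption 3.2 holds for small $H_c$.

On this family we can also follow the dependence on $q$.

**Proposition 5.1.** On these meshes with $H_c\le1/2$, there is an absolute constant $c>0$ such that
$$\kappa(P_{\rm hyb})\ge c\,\Lambda/q\ge c\,\frac{p^2H}{qh}.$$
Moreover, every $M$-stable scheme with $\|E\|_A\le1/2$ has $Mn\ge c\sqrt{\Lambda/q}$, however many coarse solves it uses.

*Proof.* Let $\Sigma\subset\partial\mathcal K$ be the flat half of an interface. It has at least $(4q-1)^{d-1}$ interior vertices of the mesh with step $\ell$, while $\dim\mathbb P_q|_\Sigma\le(q+1)^{d-1}$. Hence some combination $g$ of the corresponding hat functions satisfies $\|g\|_\Sigma=1$ and is orthogonal to $\mathbb P_q$ in $L^2(\Sigma)$. By scaling, $|g|_1^2\le Cq/H$ with an absolute constant $C$.

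Define $u$ by $\mathcal A_h(u,v)=\int_\Sigma g\,v|_{\mathcal K}\,{\rm d}S$. Then $P_0u=0$, and testing with $g$ gives $\|u\|_A^2\ge H/(Cq)$. By (4) and the first inequality in (7),
$$\mathcal A_h(P_{\rm hyb}u,u)=\mathcal A_h(\hat Pu,u)\le\frac2\sigma\le\frac{2Cq}{\Lambda}\|u\|_A^2 .$$
The first claim follows from $\lambda_{\max}(P_{\rm hyb})\ge1$, and the second from Lemma 4.6. ∎

### 5.2 Squares with linear coarse functions

Let $d=2$ and $q=1$. Take the coarse elements and subdomains to be the squares of side $H_c$ in $(0,1)^2$, all triangulated in the same way. This mesh is not rigid. Nevertheless, the conclusions of Lemma 4.5 hold for small $H_c$, and therefore so do Theorems 4.7–4.9 and Corollary 4.11.

Since $S_{h,0}\ne S_h$, it suffices to construct $g$ satisfying (12). With coordinate vectors $\mathbf e_1,\mathbf e_2$, put
$$\delta_kw(x)=w(x+kH_c\mathbf e_1+kH_c\mathbf e_2)-w(x+kH_c\mathbf e_1)-w(x+kH_c\mathbf e_2)+w(x).$$
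A coarse function that is continuous on a $2\times2$ block of squares has the form $w_1(x_1)+w_2(x_2)$ there. Hence $\delta_1w=0$ on the lower left square $\mathcal K$ of the block. By finite dimensionality and scaling, for every $w\in S_{h,0}$ the norm $\|\delta_1w\|_{\partial\mathcal K}$ is bounded by a constant times the $L^2$ norm of the jumps inside the block.

Take one bump $b$ from the proof of Lemma 4.5, and set $k=\lceil L/H_c\rceil\approx\rho$ and $g=\delta_{-k}b$. The four translates of $b$ have disjoint supports in $B_{4L}$. After normalization, this gives the first bound in (12).

The difference $\delta_kw$ is a sum of $k^2$ translates of $\delta_1w$. By periodicity,
$$|(g,w)_\Gamma|=|(b,\delta_kw)_\Gamma|\lesssim k^2\|b\|_\Gamma J(w)\lesssim\rho^2\|g\|_\Gamma J(w).$$
This is the second bound in (12).

### 5.3 Simplicial coarse meshes

Some geometric hypothesis is necessary for the trade-off. Suppose that $\mathcal T_H$ is a conforming simplicial mesh. In Lemma 4.2 we may then take for $w$ the continuous piecewise linear Clément interpolant of $\tilde u$ with zero boundary values. This gives
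$$\|u-w\|_A^2\lesssim\|u\|_A^2,\qquad\|u-w\|_D^2\lesssim\Lambda\|u\|_A^2 .$$
The proof of Theorem 4.7(i) now yields $\kappa(P_{\rm hyb}(s_\nu(\hat P)))\lesssim1+\Lambda/\nu^2$. Thus $O(1)$ coarse solves and $O(\sqrt\Lambda)$ local rounds halve the error.

For $q=1$ and small $H\le\Lambda^{-1/2}$, the contrast is simple to state. With a bounded number of coarse solves, triangular subdomains need $O(\sqrt\Lambda)$ local rounds. On square subdomains, every stable scheme needs $\gtrsim\Lambda$.

## 6 Conclusion

For the Poisson problem with fixed coarse degree, and under Assumption 3.2, we determined up to constants how many coarse and local solves a stable Schwarz iteration needs to halve the error. With Chebyshev acceleration, the additive and hybrid methods of [9] already use the optimal order of local rounds. Dividing their number of coarse solves by $t\le\sqrt\Lambda$ multiplies the local work by a factor of order $t^{1/q}$, until the cost of the one-level method is reached. On the same meshes, the classical decomposition hypothesis for hybrid methods fails with the constant needed in [9].

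The dependence of the trade-off constants on $q$ remains open, as does a corresponding bound for actual CG iteration counts. Our lower bounds do not exclude gains from changing the coarse problem, for example by smoothing its basis or reducing its penalty, or from schemes whose stability constant $M$ grows with $\Lambda$.
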